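\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MDL}{\mathrm{MDL}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\gen}{gen}

\begin{document}

\title{The Price of Interaction in\\ Multiview Representation Learning}
\author{Claude}
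\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiview representation learning when the encoders can hear one another. The $K$ clients broadcast stochastic messages over $r$ rounds, each message depends on the earlier ones in an arbitrary learned way, and an arbitrary decoder reads the transcript. We assume that a single message, as a function of the input, has VC dimension at most $d$. We determine how much such a system can overfit $n$ samples when the joint Minimum Description Length (MDL) of its transcripts is at most $Bn$. Let $n=d^a$ with $a$ not an integer, let $K\le n$, and let $d\to\infty$. The worst-case value of twice the Jensen--Shannon divergence between the training and population risks converges to $\min\{2\log 2,\,B/\lceil a\rceil\}$ if $r>a$, and to zero if $r<a$. The first limit is unchanged if the numbers of clients and rounds are unrestricted. Thus each round multiplies the number of samples that can be memorized by about $d$, and each such factor costs one bit of description length per sample. The proof splits the likelihood of any interactive transcript into $\lceil a\rceil$ factors, such that deleting any one of them removes the overfitting.
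\end{abstract}

\section{Introduction}

A representation that retains little about its input is widely expected to generalize. The information bottleneck \cite{tishby} turned this expectation into a training objective, and it was conjectured in \cite{spt} that the mutual information between input and representation bounds the generalization error. For learned encoders this is false, because the encoder itself can memorize the labels \cite{hafez}. One repair adds the information that the whole encoder holds about the training set \cite{kawaguchi}. Another, following \cite{blum}, measures the \emph{minimum description length} (MDL) of the training and test representations together. It gives a bound of order $\sqrt{\MDL/n}$ \cite{szk23}, which was sharpened in \cite{szk25}: up to lower-order terms, twice the Jensen--Shannon divergence between the training and test risks is at most $\MDL/n$. Sefidgaran, Krasnowski and Zaidi \cite{source} carried this approach over to $K$ clients that encode different views without communicating, and derived regularizers from the joint description length.

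These MDL bounds see the encoders only through their joint description length. They become vacuous when it reaches one bit per sample, however large the sample and however simple the clients. They also read the same whether or not the clients communicate, although the ban on communication is the defining constraint in \cite{source}. This leaves two questions: (i) if every client is simple, how much overfitting does a given joint description length permit? and (ii) what changes when the clients can hear one another?

Interaction covers feedback from a server, adaptive sensing, and autoregressive encoders. Sample complexity bounds for autoregressive generation are available when one rule is iterated \cite{hmm}. Here the rule may change arbitrarily after every message, so the overall hypothesis class can have infinite VC dimension. We answer both questions when the sample size is polynomial in the VC dimension $d$ of one message.

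\textbf{Contributions.}
\begin{itemize}[leftmargin=1em]
\item \textbf{Unlimited interaction.} If $n$ exceeds $d^{m-1}$ by a polylogarithmic factor, the leading term in the bound of \cite{szk25} can be divided by $m$. The generalization error is then at most $\MDL/((m-1)n)$, with no square root and no realizability assumption. Both bounds have an arbitrarily small additive error. They do not depend on the number of clients, the number of rounds, the message alphabets or the decoder (Theorem~\ref{th:main}).
\item \textbf{A hierarchy of rounds.} With $r$ rounds and any fixed description length per sample, $d^r$ samples suffice for generalization, up to a factor polylogarithmic in $nK$ (Theorem~\ref{th:rounds}).
\item \textbf{Matching constructions.} With $m$ rounds and $m$ bits per sample, the clients can memorize about $(d/2)^m$ samples (Theorem~\ref{th:lower}). Together, the three theorems give the exact limiting trade-off between sample size, rounds, description length and overfitting (Corollary~\ref{cor:law}).
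\end{itemize}

\textbf{Notations.} Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $h_b$ for the binary entropy and, as in \cite{szk25} but in nats,
\[
h_D(p,p')\coloneqq 2h_b\Big(\frac{p+p'}{2}\Big)-h_b(p)-h_b(p').
\]
This is twice the Jensen--Shannon divergence between two Bernoulli laws. It is convex and at most $2|p-p'|\log 2$. All spaces are standard Borel.

\section{Problem setup}\label{sec:setup}

\textbf{Data.} An example $Z=(X,Y)$ has an unknown law $\mu$. The feature $X=(X_1,\dots,X_K)\in\mathcal X$ consists of $K$ views, and $Y\in[C]$. The training set $S$ and the test set $S'$ are independent, each with $n$ i.i.d.\ examples.

\textbf{Interactive encoders.} In round $i\in[r]$, client $k\in[K]$ broadcasts a message $U_{i,k}$ with density $e_{i,k}(\cdot\,|\,X_k,U_{<i},w_e)$. Here $U_{<i}$ denotes all messages of earlier rounds and $w_e$ the learned parameters. Given $X$ and $U_{<i}$, the messages of round $i$ are independent. The representation $U$ is the whole transcript. The case $r=1$ is the setting of \cite{source}.

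\begin{assumption}\label{as:vc}
There is a class $\cC$ of subsets of $\mathcal X$, of VC dimension at most $d$ with $d\ge1$ and fixed before the data are drawn, that contains $\{x: e_{i,k}(u\,|\,x_k,u_{<i},w_e)>t\}$ for all $i,k,u,u_{<i},w_e$ and $t$.
\end{assumption}

For example, let $\mathcal X=\R^p$. A message may be a bit whose bias is a monotone function of a linear form in $x$, or a linear form plus Gaussian noise. Then $d=O(p)$, even if the coefficients are arbitrary functions of the training set and of all earlier messages.

\textbf{Learning algorithm and risks.} A randomized algorithm maps $S$ to $W=(W_e,W_d)$. The decoder $W_d$ is any channel from $U$ to a prediction $\hat Y$, and the loss is any function of $(Y,\hat Y)$ with values in $[0,1]$. The population and empirical risks $\cL(w)$ and $\hat\cL(s,w)$ include the expectation over $U$ and $\hat Y$. We set $\gen(s,w)\coloneqq\cL(w)-\hat\cL(s,w)$.

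\begin{definition}[{\cite{szk23}}]
A prior $\Q(\cdot\,|\,S,S',W_e)$ on the $2n$ representations of $S$ and $S'$ is \emph{conditionally symmetric} if it is invariant under permuting representations of examples with equal labels. Its description length is
\[
\MDL(\Q)\coloneqq\E\, D_{KL}\Big(\bigotimes\nolimits_{x}P_{U|x,W_e}\,\Big\|\,\Q\Big),
\]
where $x$ runs over the $2n$ features in $S$ and $S'$.
\end{definition}

One bit per sample thus corresponds to $\MDL(\Q)=2n\log2$.

\section{Generalization bounds for interactive multiview representation learning}

\subsection{Unlimited interaction}

\begin{theorem}\label{th:main}
For all $m,C\in\mathbb N$ and $B,\epsilon>0$ there is a constant $c$ with the following property. Suppose that Assumption~\ref{as:vc} holds, $n\ge3$ and
\[
n\ge c\,d^{\,m-1}(\log n)^c .
\]
Then for all $r$ and $K$, every learning algorithm, and every conditionally symmetric prior with $\MDL(\Q)\le Bn$,
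\begin{align}
\E\big[h_D\big(\hat\cL(S,W),\cL(W)\big)\big]&\le\frac{\MDL(\Q)}{mn}+\epsilon,\label{eq:hd}\\
\E\,|\gen(S,W)|&\le\frac{\MDL(\Q)}{(m-1)n}+\epsilon\qquad(m\ge2).\label{eq:gen}
\end{align}
\end{theorem}

For $m=1$, \eqref{eq:hd} has the leading term of \cite[Theorem~1]{szk25}, which needs no assumption on the encoders. Each further factor $d$ in the sample size adds one to the denominator. Any fixed description length per sample therefore guarantees generalization from polynomially many samples. Only the joint description length appears, so information repeated by several clients, or in several rounds, is charged once.

\textbf{Sketch of proof of Theorem~\ref{th:main}.} The details are in Section~\ref{pr:main}.

\emph{Step 1 (Gaussian form).} On the $2n$ examples, the protocol can be replaced by a Brownian motion whose drift depends on the example. At each time the drift is a multiple of a vector described by $d\operatorname{polylog}n$ bits.

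\emph{Step 2 (Bands).} An online rule keeps $O(M)$ of these vectors, so that the part of the drift outside their span has squared operator norm about $1/M$. Running it with $M\approx1,d,\dots,d^{m-2}$ splits the drift into $m$ almost orthogonal \emph{bands}. The likelihood is then almost a product of $m$ factors, and the informations of the factors add up.

\emph{Step 3 (Deleting a band).} Delete band $j$. The likelihood of the bands before it is a function on the examples described by about $d^{j-1}$ bits, too few to correlate with the train/test split. The bands after it have squared operator norm much smaller than $d^{-(j-1)}$. We show that such a drift cannot influence any statistic of $d^{j-1}$ bits. So no overfitting remains.

\emph{Step 4 (Accounting).} Since deleting any one band removes the overfitting, each band must carry enough information to account for all of it. This gives the factor $m$. \hfill$\square$

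\subsection{A bounded number of rounds}

\begin{theorem}\label{th:rounds}
For all $r,C\in\mathbb N$ and $B,\epsilon>0$ there is a constant $c$ with the following property. Suppose that Assumption~\ref{as:vc} holds, $n\ge3$ and
\[
n\ge c\,d^{\,r}\big(\log (nK)\big)^c .
\]
Then every learning algorithm with $r$ rounds, for which some conditionally symmetric prior has $\MDL(\Q)\le Bn$, satisfies $\E\,|\gen(S,W)|\le\epsilon$.
\end{theorem}

Here the exponent of $d$ does not depend on $B$ or $\epsilon$. Limiting communication therefore gives a guarantee that the description length alone does not.

\begin{remark}[Regression]
For a target $Y\in[0,1]$, predictions in $[0,1]$, the squared loss and a fully symmetric prior, \eqref{eq:gen} and Theorem~\ref{th:rounds} bound $\E[\gen(S,W)]$. Indeed, append $Y$ to the features and use a label $Y^*\sim\mathrm{Bernoulli}(Y)$. Then $\E[(Y^*-\hat y)^2\,|\,Y]-(Y-\hat y)^2=Y(1-Y)$ does not depend on the model.
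\end{remark}

\section{Tightness and the exact trade-off}

\begin{theorem}\label{th:lower}
Let $d\ge8$, $m\ge1$, $n\le(\lfloor d/2\rfloor-3)^m$ and $\gamma\in[0,1]$. There are a binary classification problem, a learning algorithm satisfying Assumption~\ref{as:vc} with $m$ rounds and $K\le d^{m-1}$ clients, and a symmetric prior, such that
\[
\MDL(\Q)=2\gamma mn\log2,\qquad \E[\gen(S,W)]=\gamma,\qquad \E\big[h_D\big(\hat\cL(S,W),\cL(W)\big)\big]=\frac{\MDL(\Q)}{mn}.
\]
\end{theorem}

The construction is a relay. In each round one client passes on a bit, while the others hide who did so by sending coin flips. Masking of this kind is familiar from private computation \cite{fkn}, and the use of noisy answers to address a later query appears in \cite{bb}.

\begin{corollary}\label{cor:law}
Fix $B>0$, $C\ge2$, $r\in\mathbb N$ and a non-integer $a>0$. Put $m=\lceil a\rceil$ and $n=\lfloor d^a\rfloor$. Take the supremum over all problems, all learning algorithms satisfying Assumption~\ref{as:vc} with $r$ rounds and $K\le n$, and all conditionally symmetric priors with $\MDL(\Q)\le Bn$. Then
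\[
\lim_{d\to\infty}\ \sup\ \E\big[h_D\big(\hat\cL(S,W),\cL(W)\big)\big]=
\begin{cases}\min\{2\log2,\ B/m\},& r\ge m,\\ 0,& r<m.\end{cases}
\]
The first value is also the limit when $r$ and $K$ are unrestricted. For $r\ge m\ge2$, every limit point of $\sup\E[\gen(S,W)]$ lies between $\min\{1,B/(2m\log2)\}$ and $B/(m-1)$.
\end{corollary}

In particular, for fixed $\epsilon<\min\{1,B\}/2$, the sample complexity of reaching generalization error $\epsilon$ under unlimited interaction is $d^{\Theta(B/\epsilon)}$. Rounds beyond the first $m$ add nothing to the limit for $h_D$.

\begin{remark}[Hidden randomness]
The conditional independence of the messages cannot be dropped. Let client $k\in[n]$ test whether the input is the $k$-th training point, and add modulo two a secret bit, the secret bits being uniform subject to even parity. The transcript carries one bit, and its parity reveals membership in $S$, for every $n$.
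\end{remark}

The constants $c$ that our proofs give grow quickly with $m$, $B$ and $1/\epsilon$. The results are therefore sharp for $n$ polynomial in $d$, and give no sharp rate for fixed $d$. For $\gen$ itself, as opposed to $h_D$, a factor $2m\log2/(m-1)$ separates the upper and lower bounds.

\section{Proof of Theorem~\ref{th:main}}\label{pr:main}

We reduce the theorem to a statement about a finite population. That statement rests on four lemmas, proved in Sections~\ref{pr:gauss}--\ref{pr:steer}.

Let $\Omega$ be a set of $N$ points and let $\X$ be uniform on it. Equip $\R^\Omega$ with $\langle f,g\rangle=\E[f(\X)g(\X)]$ and the associated norm. Let $\cC$ be a class of subsets of $\Omega$ of VC dimension at most $d$. A \emph{protocol} is a fixed system of interactive encoders with inputs in $\Omega$ and level sets in $\cC$. Its \emph{information} is $I\coloneqq I(\X;U)$.

\begin{proposition}\label{prop}
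For all $m,B,\epsilon$ there is $c_0$ such that, for every $(\Omega,\cC)$ with $N\ge c_0$, there is a set $\cD\subset[0,c_0]^\Omega$ with $\log|\cD|\le c_0d^{m-1}(\log N)^{c_0}$ and the following property. If $\sigma\in\{\pm1\}^\Omega$ satisfies
\begin{equation}\label{eq:pseudo}
\max_{q\in\cD}|\langle\sigma,q\rangle|\le1/c_0,
\end{equation}
then every protocol with $I\le B$ and every function $\psi$ with values in $[-1,1]$ satisfy
\begin{equation}\label{eq:prop}
\E\log\big(1+\sigma(\X)\psi(U)\big)\le\frac Im+\epsilon,\qquad
\E[\sigma(\X)\psi(U)]\le\frac{2I}{m-1}+\epsilon\quad(m\ge2).
\end{equation}
\end{proposition}

The protocol and $\psi$ may depend on $\sigma$. The set $\cD$ does not.

\subsection{Reduction to Proposition~\ref{prop}}\label{sec:reduce}

Draw $2n$ i.i.d.\ examples, indexed by $(i,\pm)$, and independent uniform signs $\xi_i$. Put $\sigma(i,\pm)=\pm\xi_i$. Let $S'$ and $S$ consist of the examples with $\sigma=1$ and $\sigma=-1$, respectively. Let $\Omega_y$ be the set of indices with label $y$, with size $N_y$ and weight $w_y=N_y/2n$. The learned encoders define a protocol on $\Omega_y$, whose information we denote by $I_y$. Fix a small $\eta>0$ and call $y$ \emph{large} if $w_y\ge\eta$. Since $n\ge c$, we may take $n$ as large as we need.

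\textbf{From description length to information.} Bristiel and Caputo \cite[Corollary~1.14]{bc} proved that every nonnegative $N\times N$ matrix $A$, $N\geq 2$, satisfies
\[
\frac{\operatorname{perm}A}{N!}\le\prod_{j=1}^N\Big(\frac1N\sum_{i=1}^NA_{ji}^{p_N}\Big)^{1/p_N},\qquad p_N=\frac{N\log N}{\log N!}.
\]
Condition on $(S,S',W_e)$. For $x\in\Omega_y$, let $\rho_x$ be the density of the transcript law of $x$ with respect to the average of these laws over $\Omega_y$. Choose versions whose average over $\Omega_y$ is at most one everywhere. Averaging over permutations within each class and applying the inequality gives
\[
\E_{\Q}\prod_{y\text{ large}}\ \prod_{x\in\Omega_y}\rho_x(U_x)^{1/p_{N_y}}\le1 .
\]
By the Donsker--Varadhan inequality, the divergence defining $\MDL(\Q)$ is at least $\sum_{y\text{ large}}N_yI_y/p_{N_y}$. As $p_N\to1$,
\begin{equation}\label{eq:info}
\E\sum_{y\text{ large}}w_yI_y\le(1+\eta)\frac{\MDL(\Q)}{2n}\le B .
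\end{equation}

\textbf{Good classes.} Apply Proposition~\ref{prop} to each large class with parameters $(m,B/\eta,\eta)$. The set $\cD$ does not depend on the signs $\xi_i$. For $q\in\cD$, the sum $N_y\langle\sigma,q\rangle$ is a combination of these signs with at most $N_y$ nonzero coefficients, each at most $c_0$ in absolute value. By Hoeffding's inequality, \eqref{eq:pseudo} fails for some large class with probability at most
\[
2C\exp\big(c_0d^{m-1}(\log 2n)^{c_0}-\eta n/c_0^4\big),
\]
which is at most $\eta$ if $c$ is large. Call $y$ \emph{good} if it is large, $I_y\le B/\eta$, and \eqref{eq:pseudo} holds on $\Omega_y$. By \eqref{eq:info} and Markov's inequality, the other classes have expected total weight at most $(C+2)\eta$.

\textbf{The risks.} Condition on the data, the signs and $W$. Pick a uniform index among the $2n$, with sign $\sigma$, label $Y$ and transcript $U$. Draw a bit whose conditional mean is the loss. Its mutual information with $\sigma$ is $\frac12h_D(\hat\cL(S,W),\hat\cL(S',W))$. By data processing,
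\[
h_D\big(\hat\cL(S,W),\hat\cL(S',W)\big)\le2I(\sigma;U,Y)=2\,\E\log\big(1+\sigma\psi_Y(U)\big),
\]
where $\psi_Y(U)=\E[\sigma\,|\,U,Y]$. Similarly,
\[
|\hat\cL(S',W)-\hat\cL(S,W)|=\E[\sigma\psi'_Y(U)],\qquad \psi'_Y(U)=\pm\big(2\,\E[\text{loss}\,|\,U,Y]-1\big).
\]
Use \eqref{eq:prop} on the good classes and the bound $1$ on the others. Take expectations and apply \eqref{eq:info}. By Jensen's inequality we may replace $\hat\cL(S',W)$ by $\cL(W)$. This gives \eqref{eq:hd} and \eqref{eq:gen} with additive error $O((B+C+1)\eta)$, as required.

It remains to prove Proposition~\ref{prop}. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $d$, $\cC$, $\sigma$, $\psi$ and the protocol.

\subsection{Gaussian form}\label{sec:form}

Let $R$ be a probability measure carrying a filtration $(\cF_t)_{0\le t\le\tau}$, where $\tau\in\mathbb N$. The filtration is generated by an initial $\sigma$-field and an independent Brownian motion $\omega$. Under $R$, the point $\X$ is uniform and independent of $\cF_\tau$. A sequence $f=(f_s)_{s\in[\tau]}$ of random vectors in $\R^\Omega$ is \emph{predictable} if $f_s$ is $\cF_{s-1}$-measurable. With coordinatewise operations, put
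\[
f\cdot\omega=\sum_sf_s(\omega_s-\omega_{s-1}),\qquad [f,g]=\sum_sf_sg_s,\qquad \cE(f)=\exp\big(f\cdot\omega-\tfrac12[f,f]\big).
\]
Inside events and expectations, a vector stands for its coordinate $\X$. We have
\begin{equation}\label{eq:exp}
\E_R\,\cE(f)=1,\qquad \cE(f+g)=\cE(f)\,\cE(g)\,e^{-[f,g]} .
\end{equation}
Under the measure with density $\cE(f)$, the path $\omega$ has drift $f_s(\X)$ on $(s-1,s]$. Finally, let $\|f\|_\op^2=\max_{\|g\|=1}\sum_s\langle f_s,g\rangle^2$.

\begin{lemma}\label{lem:gauss}
Fix $B,T>0$. There is a set $\mathcal A\subset\R^\Omega$ of \emph{atoms}, depending only on $(\Omega,\cC)$, with $\log|\mathcal A|=O(d\log^3N)$ and the following property. For every protocol with $I\le B$ there are a space as above, an $\cF_\tau$-measurable $U^*$, predictable multiples $a_s$ of atoms, and predictable sets $\Omega\supseteq A_1\supseteq\dots\supseteq A_\tau$, such that $v_s\coloneqq a_s\one_{A_s}$ and $dP\coloneqq\cE(v)\,dR$ satisfy:
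\begin{enumerate}[label=(\roman*)]
\item $[v,v]\le T$ in every coordinate, and $\E_P\log\cE(v)\le I+o(1)$.
\item $P(\X\notin A_\tau)\le 2B/T+o(1)$. The same bound holds for the total variation distance between the law of $(\X,U^*)$ under $P$ and the law of $(\X,U)$.
\item The steps form $r$ deterministic consecutive blocks. The atoms used in a block belong to a list that is known at the start of the block and has log-cardinality $O(\log^3(rKN))$.
\end{enumerate}
\end{lemma}

We may assume $\epsilon\le1$. Put $\epsilon'=\epsilon/8$ and replace $\psi$ by a multiple of $\epsilon'$ within $\epsilon'$ of $(1-2\epsilon')\psi$. The new values of $1\pm\psi$ are at least $(1-2\epsilon')$ times the old ones, plus $\epsilon'$. So the left sides of \eqref{eq:prop} drop by at most $\epsilon/2$, and $\psi$ now ranges over a fixed finite subset of $(-1,1)$.

Fix a new small $\eta>0$ and put
\[
T=1+2B/\eta,\qquad \delta=\eta^2e^{-T},\qquad D=\sqrt{T/\delta}.
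\]
We will take $c_0\ge\max\{1/\eta,e^D\}$. The constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $m$ and $\epsilon$. Other implied constants may also depend on $B$ and $\eta$.

Apply Lemma~\ref{lem:gauss} and let $\theta=\sigma(\X)\psi(U^*)$. By (ii), it suffices to show for large $N$ that
\begin{equation}\label{eq:goal}
m\,\E_P\log(1+\theta)\le I+O(\sqrt\eta),\qquad (m-1)\,\E_P\theta\le2I+O(\sqrt\eta).
\end{equation}
By (i), $\E_R\cE(v)^2=\E_R[\cE(2v)e^{[v,v]}]\le e^T$. The Cauchy--Schwarz inequality then gives, for every event $F$,
\begin{equation}\label{eq:transfer}
R(F)\le\delta\quad\Longrightarrow\quad P(F)\le\eta .
\end{equation}

\subsection{Splitting the drift into bands}\label{sec:bands}

\begin{lemma}\label{lem:select}
Let $M\ge1$. Suppose that subspaces $F_1\subseteq F_2\subseteq\cdots$ of $\R^\Omega$ and vectors $v_s$ with $\sum_s\|v_s\|^2\le T$ are revealed one pair at a time. There is a deterministic online rule that marks at most $7M$ steps and has the following property. If $\alpha_s$ is the projection of $v_s$ onto the orthogonal complement of $F_s+\operatorname{span}\{v_t:t\le s,\ t\text{ marked}\}$, then $\|\alpha\|_\op^2\le T(\log N+3)/M$.
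\end{lemma}

Let $\Gamma=\log^5N$ and $V_s^{-1}=\{0\}$. For each \emph{level} $l=0,1,2,\dots$ run this rule with $M=\Gamma^l$ and $F_s=V_s^{l-1}+\R^{\Omega\setminus A_s}$. Call the resulting sequence $\alpha^l$, and put
\[
V_s^l=V_s^{l-1}+\operatorname{span}\{a_t:t\le s,\ t\text{ marked at level }l\}.
\]
For $t\le s$ the vectors $a_t$ and $v_t$ agree on $A_s$. Hence $\alpha_s^l$ is the projection of $v_s$ onto the orthogonal complement of $V_s^l+\R^{\Omega\setminus A_s}$. Let $\hat v_s^l$ be the vector of least norm in $V_s^l$ that agrees with $v_s-\alpha_s^l$ on $A_s$. All these sequences are predictable, and
\begin{equation}\label{eq:levels}
V_\tau^l\text{ is spanned by at most }14\Gamma^l\text{ atoms},\qquad \|\alpha^l\|_\op^2=O(\Gamma^{-l}\log N).
\end{equation}

For $l<l'$ we claim that, on every path,
\begin{equation}\label{eq:orth}
\big\langle\one_{A_\tau},\big|[v-\alpha^l,\alpha^{l'}]\big|\big\rangle\le\sqrt{14T\Gamma^l}\ \|\alpha^{l'}\|_\op=o(1).
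\end{equation}
The vectors $y_s=(v_s-\alpha_s^l)\one_{A_\tau}$ satisfy $\sum_s\|y_s\|^2\le T$ and lie in a space of dimension at most $14\Gamma^l$. Let $(e_i)$ be an orthonormal basis of this space, and let $\chi$ be the sign vector of the bracket. The left side of \eqref{eq:orth} equals $\sum_{s,i}\langle y_s,e_i\rangle\langle\chi e_i,\alpha_s^{l'}\rangle$. The claim follows from the Cauchy--Schwarz inequality.

We now choose levels at which little energy is lost, as in the strong regularity lemma \cite{afks}. For each $s$, the vectors $\alpha_s^{l-1}-\alpha_s^l$, $l\ge1$, are projections of $v_s$ onto mutually orthogonal spaces. Let $\Lambda$ be a large integer constant and let $\nu=\lceil\log d/\log\Gamma\rceil$, so that $d\le\Gamma^\nu\le d\Gamma$. For each $j\in[m-1]$, the pigeonhole principle gives a deterministic level $l_j\in(j-1)(\nu+\Lambda)+[\Lambda]$ with
\begin{equation}\label{eq:gap}
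\E_R\sum_s\|\alpha_s^{l_j-1}-\alpha_s^{l_j}\|^2\le T/\Lambda .
\end{equation}
Note that $l_1\ge1$ and $l_j-l_{j-1}\ge\nu+1$. Put $\alpha^{(0)}=v$, $\alpha^{(j)}=\alpha^{l_j}$ and $\alpha^{(m)}=0$. The \emph{bands} and their log-likelihoods are
\[
\beta^j\coloneqq\alpha^{(j-1)}-\alpha^{(j)},\qquad \iota_j\coloneqq\log\cE(\beta^j),\qquad j\in[m].
\]
The bands sum to $v$.

For $1\le i\le j\le m-1$, write $v-\alpha^{(i)}=(v-\alpha^{l_i-1})+(\alpha^{l_i-1}-\alpha^{l_i})$. Apply \eqref{eq:orth} to the first part, and \eqref{eq:gap} with the Cauchy--Schwarz inequality to the second. This gives
\[
\E_R\big[\,|[v-\alpha^{(i)},\alpha^{(j)}]|\,;\ \X\in A_\tau\big]\le T/\sqrt\Lambda+o(1).
\]
The bracket of two distinct bands is a signed sum of at most four such brackets. Hence, for $\Lambda$ and then $N$ large,
\begin{equation}\label{eq:cross}
R\Big(\X\in A_\tau,\ \sum_{i<j}|[\beta^i,\beta^j]|>\eta\Big)\le\delta .
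\end{equation}

\subsection{Deleting bands}\label{sec:delete}

The next lemma describes the likelihood of a drift that stays in a small subspace. The one after it shows that a drift of small operator norm cannot influence a statistic of small entropy.

\begin{lemma}\label{lem:dict}
Fix $D,\eta>0$. For every subspace $V\subseteq\R^\Omega$ there is a set $\cD(V)\subset[0,e^D]^\Omega$ with $\log|\cD(V)|=O((1+\dim V)\log^2N)$ and the following property. For all $g,f_1,\dots,f_\tau\in V$, with $\tau$ arbitrary, some $q\in\cD(V)$ is within $\eta$ of $\exp(\min\{g,D\}-\frac12\sum_sf_s^2)$ in every coordinate.
\end{lemma}

\begin{lemma}\label{lem:steer}
Let $\Xi$ be a finite-valued $\cF_\tau$-measurable variable and let $\alpha$ be bounded and predictable. Divide the steps into deterministic consecutive blocks, block $i$ starting at time $t_i$. Suppose that the restriction of $\alpha$ to block $i$ has squared operator norm at most a constant $\lambda_i$. Then there is a random vector $G$ with
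\[
\E_R|G|\le\sum_i\sqrt{2\lambda_iH(\Xi\,|\,\cF_{t_i})}
\]
such that, for every function $\varphi\ge0$,
\[
\E_R\big[\varphi(\Xi,\X)\,\cE(\alpha)\,e^{-G}\big]\le\E_R\,\varphi(\Xi,\X).
\]
\end{lemma}

Let $\cD_l$ be the union of $\cD(V)$ over all spaces $V$ spanned by at most $14\Gamma^l$ atoms. Then
\begin{equation}\label{eq:size}
\log|\cD_l|=O(\Gamma^l d\log^3N).
\end{equation}
Take $\cD=\{\one\}$ if $m=1$, and $\cD=\{\one\}\cup\cD_{(m-2)(\nu+\Lambda)+\Lambda}$ otherwise. This set depends only on $(\Omega,\cC)$ and the constants. It satisfies $\log|\cD|=O(d^{m-1}\Gamma^{m(\Lambda+1)})$, as Proposition~\ref{prop} requires.

Let $J\subseteq[m]$ be a nonempty set of bands to be deleted, and let $j=\min J$. Put
\[
\hat v^J=\hat v^{l_{j-1}}\quad(\hat v^J=0\text{ if }j=1),\qquad \alpha^J=\sum_{i>j,\ i\notin J}\beta^i .
\]
On $A_\tau$ we have $\hat v^J=v-\alpha^{(j-1)}=\sum_{i<j}\beta^i$. By Lemma~\ref{lem:dict}, there is an $\cF_\tau$-measurable $q^J\in\cD_{l_{j-1}}$ such that
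\begin{equation}\label{eq:q}
q^J\le\cE(\hat v^J)+\eta\ \text{ everywhere},\qquad \cE(\hat v^J)\le q^J+\eta\ \text{ where }\hat v^J\cdot\omega\le D .
\end{equation}
For $j=1$ we take $q^J=\one$. The variable $(v-\alpha^{(j-1)})\cdot\omega$ has second moment at most $T$ under $R$, so
\begin{equation}\label{eq:cap}
R(\X\in A_\tau,\ \hat v^J\cdot\omega>D)\le T/D^2=\delta .
\end{equation}

Apply Lemma~\ref{lem:steer}, with a single block, to $\alpha^J$ and $\Xi=(q^J,\psi(U^*))$. Call the resulting vector $G^J$. If $j=m$, then $\alpha^J=0$. Otherwise $\|\alpha^J\|_\op^2=O(\Gamma^{-l_j}\log N)$ by \eqref{eq:levels}. The entropy of $\Xi$ is $O(1)$ if $j=1$, and $O(\Gamma^{l_{j-1}}d\log^3N)$ if $j\ge2$. In all cases the product of the squared operator norm and the entropy is $O(\log^4N/\Gamma)=o(1)$. So for large $N$,
\begin{equation}\label{eq:G}
R(G^J>\eta)\le\delta .
\end{equation}

Let $\cG$ be the event that $\X\in A_\tau$ and that none of the events in \eqref{eq:cross}, \eqref{eq:cap} and \eqref{eq:G} occurs, for any $J$. By Lemma~\ref{lem:gauss}(ii) and \eqref{eq:transfer}, $P(\cG^c)=O(\eta)$. Write $\iota_J=\sum_{i\in J}\iota_i$. On $\cG$, by \eqref{eq:exp} and \eqref{eq:q},
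\[
\cE(v)e^{-\iota_J}\le e^{\eta}\,\cE(\hat v^J)\,\cE(\alpha^J)\le e^{2\eta}(q^J+\eta)\,\cE(\alpha^J)\,e^{-G^J}.
\]
The variable $(q^J+\eta)(1\pm\theta)$ is a nonnegative function of $(\Xi,\X)$. Lemma~\ref{lem:steer} therefore gives
\[
\E_P\big[e^{-\iota_J}(1\pm\theta);\cG\big]\le e^{2\eta}\,\E_R\big[(q^J+\eta)(1\pm\theta)\big].
\]
By \eqref{eq:exp} and \eqref{eq:q}, $\E_Rq^J\le1+\eta$. Under $R$ the point $\X$ is independent of $\Xi$. Hence $\E_R[q^J\theta]=\E_R[\psi(U^*)\langle\sigma,q^J\rangle]$, which has absolute value at most $\eta$ by \eqref{eq:pseudo}. We conclude that
\begin{equation}\label{eq:cut}
\E_P\big[e^{-\iota_J}(1\pm\theta);\cG\big]\le1+O(\eta)\qquad\text{for every nonempty }J\subseteq[m].
\end{equation}

\subsection{Adding up the information}

On $\cG$ we have $\iota_{[m]}\le\log\cE(v)+\eta$. Since $\E_P[1/\cE(v)]=1$, Jensen's inequality gives
\[
\E_P[-\log\cE(v);\cG^c]\le-P(\cG^c)\log P(\cG^c)=O(\sqrt\eta).
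\]
By Lemma~\ref{lem:gauss}(i), it follows that
\begin{equation}\label{eq:total}
\E_P[\iota_{[m]};\cG]\le I+O(\sqrt\eta).
\end{equation}

The inequality $\log z\le z-1$ gives $\log(1+\theta)\le\iota_j+e^{-\iota_j}(1+\theta)-1$. Sum over $j$, integrate over $\cG$, and use \eqref{eq:cut} and \eqref{eq:total}. As $\log(1+\theta)\le\log2$ on $\cG^c$, this proves the first inequality in \eqref{eq:goal}.

Next, $e^{-z}-1+z\ge0$ gives
\[
(1+\theta)\sum_j\big(e^{-\iota_j}-1+\iota_j\big)+(1-\theta)\big(e^{-\iota_{[m]}}-1+\iota_{[m]}\big)\ge0,
\]
which rearranges to
\[
(m-1)\theta\le2\iota_{[m]}+\sum_j\big(e^{-\iota_j}(1+\theta)-1\big)+\big(e^{-\iota_{[m]}}(1-\theta)-1\big).
\]
Integrating in the same way proves the second inequality in \eqref{eq:goal}. This proves Proposition~\ref{prop} and Theorem~\ref{th:main}. \hfill$\square$

\section{Proof of Theorem~\ref{th:rounds}}

We prove a variant of Proposition~\ref{prop} for fixed $r$ and protocols with $K$ clients. The set $\cD$ may now depend on $K$ and has $\log|\cD|\le c_0d^r(\log (NK))^{c_0}$. The conclusion is $\E[\sigma(\X)\psi(U)]\le\epsilon$. The theorem then follows by the reduction of Section~\ref{sec:reduce}.

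Keep the setting of Section~\ref{sec:form}, with constants depending on $r$ instead of $m$. Put $\Gamma=\log^5(NK)$ and $\nu=\lceil\log d/\log\Gamma\rceil$. Run the construction of Section~\ref{sec:bands} separately in each of the $r$ blocks of Lemma~\ref{lem:gauss}(iii), restarting the spaces $V^l_s$ from $\{0\}$. Then \eqref{eq:levels} and \eqref{eq:orth} hold within each block. For block $i$, choose
\[
l_i\in(r-i)(\nu+\Lambda)+[\Lambda]
\]
such that \eqref{eq:gap} holds with the sum restricted to that block. Define $\hat v$, $\beta$ and $\alpha$ to be $\hat v^{l_i-1}$, $\alpha^{l_i-1}-\alpha^{l_i}$ and $\alpha^{l_i}$ on block $i$.

\textbf{The middle part is negligible.} On $A_\tau$ we have $v=\hat v+\beta+\alpha$, and so
\[
\log\frac{\cE(v)}{\cE(\hat v)\cE(\alpha)}=\beta\cdot\omega+\tfrac12[\beta,\beta]-[\beta,v]-[\hat v,\alpha].
\]
We have $\E_R[\beta,\beta]\le rT/\Lambda$ and $[v,v]\le T$. Hence the first three terms have $L^1(R)$ norm $O(\Lambda^{-1/2})$. The last term has $L^1(R)$ norm $o(1)$ on $\{\X\in A_\tau\}$, by \eqref{eq:orth}. For $\Lambda$ and $N$ large, \eqref{eq:transfer} and Lemma~\ref{lem:gauss}(ii) show that $\cE(v)\le e^\eta\cE(\hat v)\cE(\alpha)$ outside an event of $P$-probability $O(\eta)$.

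\textbf{Describing the first part.} Apply Lemma~\ref{lem:dict} to the restriction of $\hat v$ to each block, with accuracy $\eta/(re^{rD})$, and define the sets $\cD_l$ with this accuracy. We get $q_i\in\cD_{l_i-1}$, determined at the end of block $i$. The product $q=q_1\cdots q_r$ satisfies $q\le\cE(\hat v)+\eta$ everywhere. It satisfies $\cE(\hat v)\le q+\eta$ wherever every block contributes at most $D$ to $\hat v\cdot\omega$. As in \eqref{eq:cap}, this condition fails with $P$-probability $O(\eta)$. Let $\cD$ consist of all products of $r$ elements of $\cD_{(r-1)(\nu+\Lambda)+\Lambda}$. By \eqref{eq:size} it has the required size.

\textbf{The last part has no influence.} Let $\Xi=(q_1,\dots,q_r,\psi(U^*))$, and consider the start $t_i$ of block $i$.
\begin{itemize}[leftmargin=1em]
\item The vectors $q_1,\dots,q_{i-1}$ are already known.
\item The vector $q_i$ is specified by at most $14\Gamma^{l_i-1}$ atoms from the list of Lemma~\ref{lem:gauss}(iii), and an element of $\cD(V)$, where $V$ is their span. This costs $O(\Gamma^{l_i-1}\log^3(NK))$ nats. There is no factor $d$ here, because the clients do not interact within a round.
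\item For $i'>i$, the vector $q_{i'}$ costs $O(\Gamma^{l_{i'}-1}d\log^3N)=O(\Gamma^{l_i-1}\log^3N)$ nats.
\end{itemize}
Thus $H(\Xi\,|\,\cF_{t_i})=O(\Gamma^{l_i-1}\log^3(NK))$. On block $i$, the squared operator norm of $\alpha$ is $O(\Gamma^{-l_i}\log N)$. So the vector $G$ of Lemma~\ref{lem:steer} has $\E_R|G|=o(1)$.

Altogether, $\cE(v)\le e^{2\eta}(q+\eta)\cE(\alpha)e^{-G}$ on an event $\cG$ with $P(\cG^c)=O(\eta)$. As in the proof of \eqref{eq:cut},
\[
\E_P[1+\theta;\cG]\le e^{2\eta}\,\E_R[(q+\eta)(1+\theta)]\le1+O(\eta).
\]
Hence $\E_P\theta\le O(\eta)$, which proves the variant and the theorem. \hfill$\square$

\section{Proofs of Theorem~\ref{th:lower} and Corollary~\ref{cor:law}}

Let $b=\lfloor d/2\rfloor-3$ and $K=b^{m-1}$. All views equal a point $x$ that is uniform on $[0,1]$. The label is always $1$ and the loss is the 0-1 loss.

Given $S$, choose a partition $\Pi_1$ of $[0,1]$ into $b^{m-1}$ intervals, each containing at most $b$ training points. Obtain $\Pi_{i+1}$ from $\Pi_i$ by merging groups of $b$ consecutive cells, so that $\Pi_m$ has one cell. Let $k_i(x)$ be the index of the cell of $\Pi_i$ that contains $x$. In round $i$, every client other than $k_i(x)$ sends a fair coin flip. Client $k_i(x)$ sends
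\[
U_{i,k_i(x)}=\begin{cases}\one\{x\text{ is a training point}\},&i=1,\\ U_{i-1,k_{i-1}(x)},&i\ge2.\end{cases}
\]

Fix the earlier messages. As a function of $x$, the likelihood of a message of client $k$ equals $1/2$ outside the $k$-th cell. Inside the cell it is the indicator of a union of at most $b+1$ intervals. So every level set is a union of at most $b+3$ intervals, and these sets have VC dimension $2b+6\le d$.

In every round exactly one bit is determined by $x$ and the past, and the others are uniform. For every $x$, the transcript therefore has divergence $m\log2$ from the uniform law on $\{0,1\}^{mK}$. Let $\Q$ be the product of $2n$ copies of this uniform law.

The last bit $U_{m,1}$ says whether $x$ is a training point. The decoder predicts $1$ if it is and $2$ otherwise, so $\hat\cL=0$ and $\cL=1$. (Relaying the training label instead would fit arbitrary binary labels at the same description length.) The algorithm outputs this model with probability $\gamma$. Otherwise all clients send fair coins and the decoder predicts $1$. The three identities of Theorem~\ref{th:lower} follow.

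For Corollary~\ref{cor:law}, we have $m-1<a<m$. So for large $d$ both Theorem~\ref{th:main} and Theorem~\ref{th:lower} apply. Taking $\gamma=\min\{1,B/(2m\log2)\}$, and leaving any extra rounds silent, gives the claims for $r\ge m$ and for unrestricted $r$ and $K$. If $r<m$, then $r<a$, and the limit is zero by Theorem~\ref{th:rounds} and $h_D(p,p')\le2|p-p'|\log2$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:gauss}}\label{pr:gauss}

The first two steps adapt familiar devices from communication complexity: rejection sampling with public proposals \cite{hjmr}, and splitting a bit into weak signals \cite{bbcr}.

\emph{Step 1 (Binary answers).} Fix a round, a client and the earlier messages. Let $\bar e$ be the average over $x\in\Omega$ of the message density $e(\cdot|x)$, and let $\rho(u|x)=e(u|x)/\bar e(u)\in[0,N]$. Put $p=1/(rKN^3)$. Generate proposals $u^1,u^2,\dots$ i.i.d.\ from $\bar e$, using public uniform seeds drawn at time zero. The client accepts $u^j$ with probability $p\rho(u^j|x)$, and its message is the first accepted proposal.

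For every $x$, each trial succeeds with probability $p$. The message has density $e(\cdot|x)$ and is independent of the rejected proposals and of their number. That number is geometric with mean $(1-p)/p$. Given it, the rejected proposals are i.i.d.\ with density $(1-p\rho)/(1-p)$ relative to $\bar e$. Each has $\chi^2$-divergence, and so KL divergence, at most $p^2N/(1-p)^2$ from $\bar e$.

Compare this with the $x$-independent law in which the accepted messages follow the marginal law of $U$ and the rejected proposals follow $\bar e$. By the chain rule, the seeds and answers carry information at most $I+2rKpN=I+o(1)$ about $\X$.

Abort the protocol if some message is not accepted within $p^{-2}$ trials. This has probability at most $rKe^{-1/p}\le N^{-3}$ and does not increase the information. After padding with trivial queries, each round consists of a fixed number of binary queries. Each is answered by a $\mathrm{Bernoulli}(g(x))$ bit, where the superlevel sets of $g$ lie in $\cC\cup\{\emptyset,\Omega\}$. Within a round, $g$ is one of at most $Kp^{-2}+1$ functions that are known when the round starts.

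\emph{Step 2 (Gaussian answers).} Replace each answer $z\in\{0,1\}$ by a path $y$ on $[0,\Theta]$, a Brownian motion with drift $z$. Continue the protocol with the guess $\one\{y_\Theta>\Theta/2\}$, and let $U^*$ be the resulting transcript. As $\Theta\to\infty$, all guesses are correct with probability tending to one. The paths can then be coupled, with probability tending to one, with noisy observations of the answers of Step 1. Mutual information with a variable on $N$ points is uniformly continuous in total variation. So we can fix $\Theta$ such that the seeds and paths carry information at most $I+o(1)$, and $(\X,U^*)$ is within $o(1)$ of $(\X,U)$ in total variation.

Given $x$ and the past observations, the current path has drift
\[
\pi_t(x)=\frac{g(x)e^{y_t-t/2}}{g(x)e^{y_t-t/2}+1-g(x)},
\]
which is an increasing function of $g(x)$. Let $\bar\pi_t$ be the mean of $\pi_t(\X)$ under the current posterior. By Girsanov's theorem, the information equals $\frac12\E\int(\pi_t(\X)-\bar\pi_t)^2dt$, the integral running over all queries \cite{kzz}.

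Both $\pi$ and $\bar\pi$ are bounded and are continuous within each query. Freeze them on the cells of a time grid. As the mesh tends to zero, bounded convergence, Girsanov's theorem and Pinsker's inequality show that the path law with the frozen drift converges in total variation for every $x$. The expected integral converges too. Fix a fine grid, subtract the frozen $\bar\pi$ from the drift, and rescale each cell to unit length by Brownian scaling. The resulting path $\omega$, together with the seeds, generates the same filtration. It has a predictable drift $a_s^\circ(x)$ that is an increasing function of $g(x)$, and $\frac12\E\sum_sa_s^\circ(\X)^2\le I+o(1)$.

\emph{Step 3 (Stopping and rounding).} Let $A_s=\{x:\sum_{t\le s}a_t^\circ(x)^2\le T\}$. By Markov's inequality, $\X\notin A_\tau$ with probability at most $2B/T+o(1)$. Replacing the drift by $a_s^\circ\one_{A_s}$ changes nothing until $\X$ leaves $A_s$. It therefore changes the law by at most this probability, leaves this probability unchanged, and does not increase the expected sum of squared drifts.

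Let $\kappa_s=\max_{x\in A_s}|a_s^\circ(x)|$, with $\kappa_s=0$ if $A_s$ is empty. Then $\sum_s\kappa_s^2\le NT$. Obtain $a_s$ by rounding each coordinate of $a_s^\circ$ toward zero to the set $\kappa_s\mathbb G$, where
\[
\mathbb G=\{0\}\cup\big\{\pm(1-1/\log N)^j:\ 0\le j\le\lceil\log^2N\rceil\big\}.
\]
For $x\in A_s$, the rounding error is at most $|a_s^\circ(x)|/\log N+\kappa_s/N$. So for each $x$ the squared errors sum to at most $2T/\log^2N+2T/N=o(1)$, and by Pinsker's inequality the law changes by $o(1)$. This proves (ii). It also proves (i), because $\E_P\log\cE(v)=\frac12\E_P[v,v]$ and $[v,v]\le\sum_s(a_s^\circ)^2\one_{A_s}\le T$.

Finally, $a_s$ is a multiple of a $\mathbb G$-valued nondecreasing function of $g$. Such a vector is determined by $O(\log^2N)$ superlevel sets of $g$. By Sauer's lemma there are at most $(N+1)^d+2$ choices for each set, which bounds $|\mathcal A|$. Once $g$ is given there are at most $N+1$ choices, which gives (iii). \hfill$\square$

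\section{Proof of Lemma~\ref{lem:select}}

The rule is in the spirit of online row sampling \cite{cmp}, and the potential is the usual one for derandomizing matrix Chernoff bounds \cite{wx}.

Let $z_s$ be the projection of $v_s$ onto the orthogonal complement of $F_s+\operatorname{span}\{v_t:t<s,\ t\text{ marked}\}$. Steps with $z_s=0$ are left unmarked and ignored. Otherwise let $\Pi_s$ be the orthogonal projection onto the line through $z_s$, and let $p_s=M\|z_s\|^2/T$, so that $\sum_sp_s\le M$. Start from the operator $L_0=0$ and put
\[
w_s=\frac{\operatorname{tr}(\Pi_se^{L_{s-1}})}{\operatorname{tr}e^{L_{s-1}}}.
\]
Mark $s$ if $p_s>1$ or $w_s>1/M$. Set $L_s=L_{s-1}-\Pi_s$ if $s$ is marked, and $L_s=L_{s-1}+p_s\Pi_s$ otherwise.

By the Golden--Thompson inequality, for every real $t$,
\[
\operatorname{tr}e^{L_{s-1}+t\Pi_s}\le\big(1+(e^t-1)w_s\big)\operatorname{tr}e^{L_{s-1}} .
\]
So the potential $\log\operatorname{tr}e^{L_s}$, which starts at $\log N$, rises by at most $2p_s/M$ at an unmarked step. Its total rise is at most $2$. At a marked step it falls by at least $w_s/2$.

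The marked vectors $z_s$ are mutually orthogonal. Hence $L_s\succeq-\mathrm{Id}$, and the potential stays at least $\log N-1$. It follows that at most $6M$ steps have $w_s>1/M$. At most $M$ steps have $p_s>1$. Moreover, $L_s\preceq(\log N+2)\,\mathrm{Id}$, so
\[
\sum_{s\text{ unmarked}}p_s\Pi_s\preceq(\log N+3)\,\mathrm{Id}.
\]
Since $\alpha_s=z_s$ at unmarked steps and $\alpha_s=0$ at marked ones, this is the claimed bound. \hfill$\square$

\section{Proof of Lemma~\ref{lem:dict}}

The sets $\{g>t\}$ with $g\in V$ and $t\in\R$ form a class of VC dimension at most $\dim V+1$. So there are at most $(N+1)^{\dim V+1}$ of them. It suffices to approximate each of the factors $e^{\min\{g,D\}}$ and $\exp(-\frac12\sum_sf_s^2)$, to any fixed accuracy, by a fixed function of $O(\log N)$ such sets.

The first factor is bounded and monotone in $g$, so a constant number of sets suffices.

For the second, let $\tilde f=\sum_s\zeta_sf_s\in V$, with independent standard Gaussians $\zeta_s$, and let $p(x)=\Pr(\tilde f(x)>1)$. This probability is a continuous, strictly increasing function of $\sum_sf_s(x)^2$, with limit $1/2$ at infinity. Hence the second factor equals $\phi(p(x))$ for a fixed continuous $\phi\colon[0,1]\to[0,1]$. By Hoeffding's inequality and a union bound over $x$, there are $O(\log N)$ realizations of $\tilde f$ for which the average of the indicators of $\{\tilde f>1\}$ approximates $p$ in every coordinate, to any fixed accuracy. Uniform continuity of $\phi$ completes the proof. \hfill$\square$

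\section{Proof of Lemma~\ref{lem:steer}}\label{pr:steer}

We use the drift that Brownian motion acquires when conditioned on $\Xi$, and the classical relation between its energy and entropy \cite{follmer,yor}.

For each value $h$ of $\Xi$, let $Z_t^h=R(\Xi=h\,|\,\cF_t)$. By martingale representation, $Z^h$ is continuous and $dZ^h_t=Z^h_tf^h_t\,d\omega_t$ until it reaches zero, where it stays. Put $f^h=0$ from then on. On $\{\Xi=h\}$ the path $Z^h$ is almost surely bounded away from zero.

Apply It\^o's formula to $Z^h\log Z^h$ from time $t_i$, stopping when $Z^h\le1/j$, and let $j\to\infty$. Since $z\log z\le0$ on $[0,1]$, summing over $h$ gives
\begin{equation}\label{eq:energy}
\E_R\int_{t_i}^\tau(f_t^\Xi)^2dt=\sum_h\E_R\int_{t_i}^\tau Z_t^h(f_t^h)^2dt\le2H(\Xi\,|\,\cF_{t_i}).
\end{equation}

Define
\[
G=\sum_s\alpha_s\int_{s-1}^sf_t^\Xi\,dt .
\]
The coefficients of the vectors $\alpha_s$ are scalars that do not depend on $x$. So, on every path, the contribution of block $i$ to $G$ has squared norm at most $\lambda_i\int_{t_i}^\tau(f_t^\Xi)^2dt$. With \eqref{eq:energy} this gives the bound on $\E_R|G|$.

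Now fix $x$ and $h$, write $\alpha_t=\alpha_{\lceil t\rceil}(x)$, and put
\[
Y_t=\exp\Big(\int_0^t\alpha\,d\omega-\frac12\int_0^t\alpha^2\,dt'-\int_0^t\alpha f^h\,dt'\Big).
\]
By It\^o's formula, $d(Z^hY)=Z^hY(f^h+\alpha)\,d\omega$. Stopped when $Z^h\le1/j$, the product is therefore a nonnegative local martingale. Let $j\to\infty$. On $\{\Xi=h\}$ the stopping eventually does not occur, and $Z_\tau^h=1$. Fatou's lemma gives
\[
\E_R\big[\one\{\Xi=h\}\,\cE(\alpha)(x)\,e^{-G(x)}\big]\le R(\Xi=h).
\]
Multiply by $\varphi(h,x)/N$ and sum over $h$ and $x$. \hfill$\square$

\end{document}
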